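# A multiscale discrepancy principle and oracle inequalities in Poisson inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted discrepancy principle of Szkutnik (2024) for Poisson inverse problems converges in probability, at rates that come arbitrarily close to the minimax ones. We replace its single residual test by a family of tests with self-normalized thresholds and prove an oracle inequality for the mean squared error. The inequality holds for every compact injective operator and every regularizing spectral filter, provided a weighted covariance operator of the noise is bounded. The singular functions may be unbounded. For singular values of order $i^{-b}$, bounded intensities and the standard (if necessary, truncated) filters, the estimator attains the exact rate $n^{-2b\nu/(2b\nu+2b+1)}$ for every smoothness $\nu$ up to the qualification of the filter. For monotone bounded filters and signals with an infinite expansion, its risk is asymptotically no larger than that of the best regularization parameter, under regularity conditions that we verify in two stereological problems. Under Szkutnik's trace condition alone, with a known bound on the trace, his rates hold in mean square with $n/\log n$ in place of $n$. We show that this logarithm cannot be removed in general.

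*Key words and phrases.* Adaptive estimation, discrepancy principle, oracle inequality, Poisson inverse problems, self-normalization.

## 1. Introduction

Consider a compact injective operator $\mathcal K$ from an infinite-dimensional real Hilbert space $H_1$ to $H_2=L^2(\mathcal Y,\mu_Y)$. We call $f\in H_1$ a *signal* if $g=\mathcal Kf$ is nonnegative and integrable, and all classes below are understood to consist of signals. In a Poisson inverse problem, $f$ is to be recovered from a Poisson process $\Pi=\sum_{l=1}^N\delta_{Y_l}$ with intensity $ng$ with respect to $\mu_Y$, where $n\ge1$ is known. The problem is ill-posed, and the right amount of regularization has to be learned from the data.

Let $\sigma_1\ge\sigma_2\ge\dots>0$ be the singular values of $\mathcal K$, and let $(v_i)$, $(u_i)$ be the singular elements, so that $\mathcal Kv_i=\sigma_iu_i$. Put

$$\lambda_i=\sigma_i^2,\qquad \mu_i=\langle f,v_i\rangle,\qquad \Gamma_i=\int u_i^2g\,d\mu_Y,\qquad Z_i=\frac1n\sum_l u_i(Y_l).$$

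Then $Z_i$ has mean $\sigma_i\mu_i$ and variance $\Gamma_i/n$. Unlike in the Gaussian white noise model, the errors are correlated and their variances are unknown. If the $u_i$ are unbounded, the errors need not have any moment beyond the second.

A spectral filter $F_\alpha$ produces the estimator

$$\hat f_\alpha=\sum_iF_\alpha(\lambda_i)\sigma_iZ_iv_i. \tag{1.1}$$

A discrepancy principle (DP) selects $\alpha$ by comparing the residual of $\hat f_\alpha$ with the size of the noise. For random noise, weighted residuals were studied by Blanchard and Mathé (2012), Stankewitz (2020) and Jahn (2021). For Poisson data, Szkutnik (2024), extending Mika and Szkutnik (2021), takes the supremum of those $\alpha$ for which

$$\sum_i\sigma_i^{2\gamma}\bigl(1-\lambda_iF_\alpha(\lambda_i)\bigr)^2Z_i^2<\frac{\tau}{n^2}\sum_l\sum_i\sigma_i^{2\gamma}u_i^2(Y_l). \tag{1.2}$$

His main result, Theorem 2.3 of that paper, assumes the *trace condition*

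$$\sum_i\sigma_i^{2\gamma}\Gamma_i<\infty. \tag{1.3}$$

It also requires a bounded and $\gamma$-bounded regularizing filter, left-continuous in $\alpha$, with qualification $\nu_0>\max\{2,\gamma+1\}$. (These terms are recalled in Section 2.) The conclusion is consistency in probability and, under a source condition of order $\nu\le\nu_0-\gamma-1$, a squared error $\mathcal O_P(n^{-\nu/(\nu+\gamma+1)})$.

If $\sigma_i\asymp i^{-b}$ and $\Gamma_i\asymp1$, then (1.3) forces $\gamma>1/(2b)$. The bound therefore misses, by a power of $n$, the rate

$$n^{-2b\nu/(2b\nu+2b+1)}, \tag{1.4}$$

which is minimax in white noise and in several Poisson problems. Part of the qualification is also lost, and ordinary Tikhonov regularization is excluded. Finally, the rule (1.2) need not be consistent in mean square, and Szkutnik leaves open whether concentration inequalities can give stronger convergence.

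The aim of this article is to remove these restrictions by modifying the rule. Section 2 defines a multiscale DP and states the following results.

- An oracle inequality and consistency in mean square hold for all operators and all regularizing filters, under an assumption weaker than (1.3) (Theorem 2.2).
- For $\sigma_i\asymp i^{-b}$, bounded $g$ and filters that are $\theta$-bounded for some $\theta>1/(2b)$, the mean squared error attains (1.4), uniformly over source sets and for all $\nu\le\nu_0$ (Corollary 2.3).
- For monotone bounded filters, under regularity conditions on the spectrum and the variance, the risk at a fixed signal with an infinite expansion is at most $1+o(1)$ times $\inf_\alpha E\|\hat f_\alpha-f\|^2$ (Corollary 2.4).
- Under (1.3) alone, with a known bound on the sum, the mean square rate is $(\log n/n)^{\nu/(\nu+\gamma+1)}$. For $\gamma<\nu+1$, the logarithm cannot in general be reduced by any adaptive estimator (Theorem 2.5).

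Section 3 treats two stereological examples, Section 4 discusses the scope of the results, and Section 5 contains the proofs.

Adaptive estimators in Poisson inverse problems have mostly been constructed with wavelets or for particular operators; see Cavalier and Koo (2002), Antoniadis and Bigot (2006), Ćmiel et al. (2018) and Kroll (2019). Werner and Hohage (2012) obtain rates in expectation for penalized likelihood with a Lepski-type rule. Reynaud-Bouret (2003) treats model selection for a directly observed intensity. We know of no earlier bound for general Poisson inverse problems that compares the risk with the true risk of the best filter estimator with leading constant one.

In Gaussian white noise such comparisons are known, and our rule borrows from that theory. It is equivalent to minimizing an unbiased risk estimate (Cavalier et al., 2002) plus a penalty for its fluctuations (Cavalier and Golubev, 2006; Golubev, 2010, 2011). For point data, the unbiased estimate is the cross-validation criterion of Rudemo (1982). Testing residuals at many resolutions appears in Jahn (2022), and Li and Werner (2024) obtain exact rates in white noise with a Lepski-type rule.

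What has to be added for Poisson data is a penalty that controls the fluctuations under second moments only. The Bernstein-type inequalities for degenerate $U$-statistics (Giné et al., 2000; Houdré and Reynaud-Bouret, 2003; Adamczak and Kutek, 2024) involve supremum norms of the kernel, and the self-normalized results of Ge et al. (2025) are asymptotic. Our main tool, Lemma 5.1, is a nonasymptotic self-normalized inequality for an arbitrary square-integrable kernel.

## 2. Spectral filter estimators

A family of functions $F_\alpha:(0,\lambda_1]\to\mathbb R$, $\alpha>0$, is a *regularizing filter* if $F_\alpha(\lambda)\to1/\lambda$ as $\alpha\to0$ and $|F_\alpha(\lambda)|\le C_R/\lambda$ for some $C_R\ge1$. It is called

- *bounded* if $|F_\alpha|\le C_F/\alpha$;
- *$\theta$-bounded* (Szkutnik, 2024) if $\lambda^{1-\theta}F_\alpha^2(\lambda)\le C\alpha^{-1-\theta}$;
- *monotone* if $0\le F_\alpha(\lambda)\le F_{\alpha'}(\lambda)\le1/\lambda$ for $\alpha'\le\alpha$.

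It has *qualification* $\nu_0$ if, for each finite $\nu\in(0,\nu_0]$ and all small $\alpha$,

$$\sup_\lambda\lambda^{\nu/2}|1-\lambda F_\alpha(\lambda)|\le C_\nu\alpha^{\nu/2}.$$

The standard examples are truncated SVD, $q$-times iterated Tikhonov regularization and Landweber iteration. For these, $\lambda F_\alpha(\lambda)$ equals, respectively,

$$\mathbf 1(\lambda\ge\alpha),\qquad 1-(1+\lambda/\alpha)^{-q},\qquad 1-(1-\beta\lambda)^{\lfloor1/\alpha\rfloor}\quad(0<\beta<1/\lambda_1).$$

All three are bounded and monotone, with qualifications $\infty$, $2q$ and $\infty$. The filter *truncated by* $\eta(\alpha)$ is $F_\alpha(\lambda)\mathbf 1(\lambda\ge\eta(\alpha))$. Truncation by $A\alpha$, with $A>0$, preserves the qualification and makes a regularizing filter $\theta$-bounded for all $\theta>0$.

Smoothness is measured by the source sets

$$\mathcal F_{\nu,\rho}=\Bigl\{f:\sum_i\lambda_i^{-\nu}\mu_i^2\le\rho^2\Bigr\}.$$

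Fix $\gamma\ge0$. In place of (1.3) we use the following condition.

**Assumption 1.** There is $M\ge1$ such that, for all finite sequences $(a_i)$,

$$\int\Bigl(\sum_ia_i\sigma_i^\gamma u_i\Bigr)^2g\,d\mu_Y\le M\sum_ia_i^2.$$

This asks that the weighted covariance operator be bounded, whereas (1.3) asks that it have finite trace. Assumption 1 holds in each of the following cases.

**(a)** Condition (1.3) holds. This follows from the Cauchy–Schwarz inequality.

**(b)** The intensity $g$ is bounded and $\gamma=0$. One can take $M=\max\{1,\|g\|_\infty\}$.

**(c)** $\bar u:=\sup_i\|u_i\|_\infty<\infty$ and $\sum_i\sigma_i^{4\gamma}<\infty$. Indeed, by symmetry and Bessel's inequality, the squared Hilbert–Schmidt norm of the weighted covariance matrix satisfies

$$\sum_{i,i'}\sigma_i^{2\gamma}\sigma_{i'}^{2\gamma}\langle gu_i,u_{i'}\rangle^2\le\sum_i\sigma_i^{4\gamma}\|gu_i\|^2\le\bar u^2\|g\|^2\sum_i\sigma_i^{4\gamma}.$$

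In this case we also have $\Gamma_i\le\bar u\|g\|$.

We now define the rule. A *design* consists of a grid $\alpha_j\downarrow0$, truncation levels $\eta_j\downarrow0$ and multipliers $x_j>0$, for $j\ge1$. Let

$$m_j=\#\{i:\lambda_i\ge\eta_j\},\qquad J=\min\{j:\alpha_j\le1/n\},\qquad \Delta_j=\frac1{n\eta_j^{1+\gamma}}.$$

Except in Theorem 2.5, we use the *standard design*

$$\alpha_j=e^{-\sqrt j},\qquad\eta_j=\alpha_j/j,\qquad x_j=j+\log^2(1+m_j). \tag{2.1}$$

The candidates are the truncated estimators

$$\hat f^{(j)}=\sum_iF_{ji}\sigma_iZ_iv_i,\qquad F_{ji}=F_{\alpha_j}(\lambda_i)\mathbf 1(\lambda_i\ge\eta_j).$$

With $r_{ji}=1-\lambda_iF_{ji}$, the residual of $\hat f^{(j)}$ has coordinates $r_{ji}Z_i$. Its discrepancy at a finer level $k>j$ is the finite sum

$$D_{jk}=\sum_i\sigma_i^{-2}(r_{ji}^2-r_{ki}^2)Z_i^2.$$

For a monotone filter, this is a sum of squared residuals with nonnegative weights.

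The thresholds are built from the kernels

$$w_j(y,y')=n^{-2}\sum_iF_{ji}u_i(y)u_i(y').$$

Define the empirical noise level $\hat d_j=\sum_lw_j(Y_l,Y_l)$ and the margin $p_j=x_j(\hat s_j+\Delta_j)$, where $\hat s_j\ge0$ is given by

$$\hat s_j^2=\sum_{l\ne l'}w_j^2(Y_l,Y_{l'})+\frac1{n^3}\sum_l\sum_iF_{ji}^2\lambda_i^{-\gamma}u_i^2(Y_l).$$

**Definition 2.1.** The *multiscale DP estimator* is $\hat f=\hat f^{(\hat\jmath)}$, where $\hat\jmath$ is the smallest $j\le J$ such that

$$D_{jk}\le2(\hat d_k-\hat d_j)+p_k-p_j\qquad\text{for all }j<k\le J. \tag{2.2}$$

For truncated SVD, and apart from the margins, (2.2) is the test (1.2) with weights $\sigma_i^{-2}$ and $\tau=2$, applied on every band $\alpha_k\le\lambda_i<\alpha_j$. The exponent $\gamma$ enters only through the margins. With the standard design, $M$ need not be known.

The risk of a candidate is $R_k:=E\|\hat f^{(k)}-f\|^2=B_k^2+W_k/n$, where

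$$B_k^2=\sum_ir_{ki}^2\mu_i^2,\qquad W_k=\sum_i\lambda_iF_{ki}^2\Gamma_i.$$

To cover filters that are not monotone, put $\bar r_{ki}=\sup_{j\ge k}|r_{ji}|$ and $\bar B_k^2=\sum_i\bar r_{ki}^2\mu_i^2$. For monotone filters, $\bar B_k=B_k$.

**Theorem 2.2.** *Let $\mathcal K$ be compact and injective, let $\{F_\alpha\}$ be a regularizing filter, and let $\hat f$ use the standard design. If Assumption 1 holds, then for all $n\ge1$ and $\epsilon\in(0,1]$,*

$$E\|\hat f-f\|^2\le\min_{k\le J}\Bigl\{(1+\epsilon)\,E\|\hat f^{(k)}-f\|^2+\frac{C}{\sqrt k}\bar B_k^2+\frac C\epsilon x_k^2\Delta_k\Bigr\}, \tag{2.3}$$

*where $C$ depends only on $M$, $C_R$ and $\gamma$. In particular, $E\|\hat f-f\|^2\to0$ as $n\to\infty$.*

The quantity $M\Delta_k$ bounds the variance of a single retained coefficient $Z_i/\sigma_i$, while $W_k/n$ accumulates the variances of all of them. This is why the last term in (2.3) is negligible in the next two results. Both use the standard design.

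**Corollary 2.3.** *Let $\sigma_i\asymp i^{-b}$ with $b>0$, and let $0\le\gamma<1/(2b)$. Suppose the regularizing filter has qualification $\nu_0$ and is $\theta$-bounded for some $\theta>1/(2b)$. Then, for every finite $\nu\in(0,\nu_0]$, every $\rho>0$ and every $M\ge1$,*

$$E\|\hat f-f\|^2=\mathcal O\bigl(n^{-2b\nu/(2b\nu+2b+1)}\bigr),$$

*uniformly over those $f\in\mathcal F_{\nu,\rho}$ that satisfy Assumption 1 with constant $M$ and have $\sup_i\Gamma_i\le M$.*

With $\gamma=0$, the corollary covers all $f\in\mathcal F_{\nu,\rho}$ with $g\le M$. If the $u_i$ are uniformly bounded, then by (c) any $\gamma\in(1/(4b),1/(2b))$ covers every signal in $\mathcal F_{\nu,\rho}$, whether or not $g$ is bounded.

Next we compare $\hat f$ with the original estimators (1.1) over the whole range $\alpha>0$. The total variance of $\hat f_\alpha$ is $W(\alpha)/n$, where $W(\alpha)=\sum_i\lambda_iF_\alpha^2(\lambda_i)\Gamma_i$.

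**Assumption 2.** $W(\alpha)$ is finite for all $\alpha>0$. For some $\delta>0$ and all small $\alpha$, $W(\alpha)\ge\alpha^{-1-\gamma-\delta}$. Finally, $\limsup_{j\to\infty} W_j/W(\alpha_{j-1})\le1$.

The last requirement says that the variance does not jump between neighbouring grid points. Lemma 3.1 verifies Assumption 2 for the standard filters.

**Corollary 2.4.** *Let $\sigma_i=\mathcal O(i^{-b})$ for some $b>0$, and let the regularizing filter be bounded and monotone. If $f$ has infinitely many nonzero coefficients $\mu_i$ and Assumptions 1 and 2 hold, then*

$$\limsup_{n\to\infty}\frac{E\|\hat f-f\|^2}{\inf_{\alpha>0}E\|\hat f_\alpha-f\|^2}\le1.$$

No source condition or qualification is needed here.

The last result concerns the case where only the trace condition is available. For $\gamma>0$, let $\mathcal T(\nu,\rho,M)$ be the set of $f\in\mathcal F_{\nu,\rho}$ with $\sum_i\sigma_i^{2\gamma}\Gamma_i\le M$.

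**Theorem 2.5.** *Let $\gamma,\nu>0$.*

(1) *Let $\mathcal K$ be compact and injective, let the regularizing filter have qualification $\nu_0\ge\nu$, and let $\rho>0$, $M\ge1$. There is $\kappa_0=\kappa_0(M,C_R,\gamma)$ with the following property. If $\hat f$ uses the design $\alpha_j=\eta_j=e^{-j}$, $x_j=\kappa_nj$, where $\kappa_0\le\kappa_n=\mathcal O(\log n)$, then*

$$\sup_{f\in\mathcal T(\nu,\rho,M)}E\|\hat f-f\|^2=\mathcal O\Bigl(\Bigl(\frac{\kappa_n\log n}{n}\Bigr)^{\nu/(\nu+\gamma+1)}\Bigr).$$

(2) *Let $\gamma<\nu+1$, and let $\omega_n\to\infty$ arbitrarily slowly. There are a compact injective $\mathcal K$ and a signal $f_0\in\bigcap_{\nu'>0}\mathcal T(\nu',2,3)$ with the following property. If any estimators $\tilde f_n$ satisfy $E_{f_0}\|\tilde f_n-f_0\|^2=\mathcal O(n^{-a})$ for some $a>\nu/(\nu+\gamma+1)$, then*

$$\limsup_{n\to\infty}\Bigl(\frac{n\omega_n}{\log n}\Bigr)^{\nu/(\nu+\gamma+1)}\sup_{f\in\mathcal T(\nu,2,3)}E_f\|\tilde f_n-f\|^2=\infty.$$

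In part (1), $\kappa_n$ can be constant when $M$ is known. Otherwise it can tend to infinity as slowly as desired. By part (2), for some operators no estimator attains the rates $n^{-\nu/(\nu+\gamma+1)}$ uniformly in mean square at both $\nu$ and a larger smoothness $\nu'$. Truncated SVD with the best $\alpha$ does attain them, so a remainder in (2.3) is unavoidable for general operators.

## 3. Examples

We first give a criterion for Assumption 2.

**Lemma 3.1.** *Suppose that $i^b\sigma_i$ and $\Gamma_i$ have finite positive limits, that all $\Gamma_i$ are finite, and that $0\le\gamma<1/(2b)$. Then Assumption 2 holds for truncated SVD. It holds for the iterated Tikhonov and Landweber filters if $b>1/2$, and for their truncations by $A\alpha^2$ for every $b>0$.*

Both examples concern the distribution of radii of balls in an opaque medium. We use the parametrizations in Szkutnik (2024, Section 3), write $f$ for the radius intensity with respect to the dominating measure of $H_1$, and take $\gamma=0$.

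In the *Spektor–Lord–Willis problem*, the balls are seen through a linear section. Here $H_1=H_2=L^2([0,1],x\,dx)$, and (Dudek and Szkutnik, 2008)

$$(\mathcal Kf)(y)=2\int_y^1f(x)\,x\,dx,\qquad\sigma_i=\frac2{\pi(2i-1)},\qquad u_i(y)=2\cos\frac{(2i-1)\pi y^2}2.$$

Since $g\le\sqrt2\|f\|$, Assumption 1 holds for every signal. Corollary 2.3 gives, for every bounded regularizing filter and $\nu\le\nu_0$,

$$\sup_{f\in\mathcal F_{\nu,\rho}}E\|\hat f-f\|^2=\mathcal O(n^{-2\nu/(2\nu+3)}).$$

For lower bounds in this problem, see Szkutnik (2010). The range is $\nu\le4$ for twice iterated Tikhonov regularization, compared with $\nu<5/2$ in Szkutnik (2024). Ordinary Tikhonov regularization is covered for $\nu\le2$.

By the Riemann–Lebesgue lemma, $\Gamma_i\to2\int g\,d\mu_Y$, which is positive for $f\ne0$. Hence Corollary 2.4 applies to all three standard filters and every signal with an infinite expansion.

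In *Wicksell's problem*, the section is planar. On $[0,1]$, take $d\mu_X=(4x)^{-1}dx$, $H_1=L^2(\mu_X)$ and $d\mu_Y=4\pi^{-1}(1-y^2)^{1/2}dy$. Then

$$(\mathcal Kf)(y)=\frac{\pi y}{4\sqrt{1-y^2}}\int_y^1\frac{f(x)\,d\mu_X(x)}{\sqrt{x^2-y^2}},\qquad\sigma_i=\frac\pi{8\sqrt i},\qquad u_i(\cos\vartheta)=\frac{\sin2i\vartheta}{\sin\vartheta};$$

see Johnstone and Silverman (1991) and Szkutnik (2024). The operator is not Hilbert–Schmidt, and $\|u_i\|_\infty=2i$.

Suppose that the Lebesgue intensity of the radii is bounded, say $|f(x)|/(4x)\le L$. Since $y\int_y^1(x^2-y^2)^{-1/2}dx\le(1-y^2)^{1/2}$, we have $g\le\pi L/4$. Corollary 2.3 then gives the rate $n^{-\nu/(\nu+2)}$ for $\nu\le\nu_0$ and any regularizing filter truncated by $A\alpha$. Moreover, for $f\ne0$,

$$\Gamma_i=\frac4\pi\int_0^{\pi/2}\sin^2(2i\vartheta)\,g(\cos\vartheta)\,d\vartheta\longrightarrow\frac2\pi\int_0^{\pi/2}g(\cos\vartheta)\,d\vartheta>0.$$

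For such signals with an infinite expansion, Corollary 2.4 thus applies to truncated SVD. It also applies to the Tikhonov and Landweber filters truncated by $\sigma_1^2\alpha^2$, which are those used in the simulations of Szkutnik (2024).

## 4. Discussion and conclusions

In (1.2), a single weight must make the total noise finite, and that weight then determines the rate. In (2.2), each test involves finitely many coordinates, so the weight can be matched to the loss. The exponent $\gamma$ is left only in a remainder term. This is why the requirement $\gamma>1/(2b)$ turns into $\gamma<1/(2b)$, with the same rate for every admissible $\gamma$.

Second moments suffice for two reasons. Subtracting $\hat d_j$ removes the diagonal of the quadratic noise term exactly, so $\hat d_j$ need not be close to its mean. What remains is a double Poisson integral, and Lemma 5.1 controls it by an observable quantity.

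The results have several limitations. They concern the modified rule and say nothing new about (1.2) itself. Under (1.3) alone, Szkutnik's bound in probability has no logarithm, so it is not a formal consequence of Theorem 2.5. Corollary 2.4 is a statement about a fixed signal. Finally, the multipliers in (2.1) were chosen to work without knowledge of $M$ and are likely to be conservative at moderate $n$. We have not studied their numerical calibration.

## 5. Proofs

Let $\Pi=\sum_l\delta_{Y_l}$ be a Poisson process with finite intensity measure $\Lambda$. Let $w$ be a symmetric kernel with $\|w\|_2^2=\iint w^2d\Lambda\,d\Lambda<\infty$, and let $\|w\|_{\rm op}\le\|w\|_2$ be the norm of its integral operator on $L^2(\Lambda)$. The double Wiener–Itô integral

$$I(w)=\sum_{l\ne l'}w(Y_l,Y_{l'})-2\sum_l\int w(Y_l,y)\,\Lambda(dy)+\iint w\,d\Lambda\,d\Lambda$$

has mean zero and variance $2\|w\|_2^2$ (Last and Penrose, 2018, Ch. 12). Put

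$$\psi(y)=\int w^2(y,y')\,\Lambda(dy'),\qquad T=T(w)=\sum_{l\ne l'}w^2(Y_l,Y_{l'})+\sum_l\psi(Y_l).$$

**Lemma 5.1.** *For every $z>0$,*

$$E\Bigl(|I(w)|-21z\bigl(\sqrt T+\|w\|_{\rm op}\bigr)\Bigr)_+\le5e^{-z/16}\|w\|_2.$$

The proof uses symmetrization with an independent copy followed by Jensen's inequality, as in Panchenko (2003). Used directly, that argument would leave $\|w\|_2$ in the threshold. To replace it by the operator norm, we condition the copy to avoid the set where $\psi$ is largest.

*Proof.* For $z<1$ the claim follows from $E|I(w)|\le\sqrt2\|w\|_2$, so let $z\ge1$.

Bonami's inequality states that a polynomial $P$ of degree at most $d$ in independent symmetric signs satisfies $\|P\|_p\le(p-1)^{d/2}\|P\|_2$ for $p\ge2$ (O'Donnell, 2014, Ch. 9). Taking $p=z+1$ and using $(|P|-c)_+\le|P|^{z+1}/c^z$ gives

$$E\bigl(|P|-ez^{d/2}\|P\|_2\bigr)_+\le z^{d/2}e^{-z}\|P\|_2. \tag{5.1}$$

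*Step 1: the exceptional set.* Let $t=\inf\{s\ge0:\Lambda(\psi>s)\le z\}$ and $A=\{\psi>t\}$. Then $\Lambda(A)\le z$, and $\Lambda(\psi\ge t)\ge z$ if $t>0$. We claim that

$$\Omega=\Bigl\{\int_{A^c}\psi\,d\Lambda\le2T\Bigr\}\quad\text{satisfies}\quad \mathrm P(\Omega^c)\le e^{-z/8}. \tag{5.2}$$

This is trivial if $t=0$. Otherwise let $\Xi=\sum_l\min\{\psi(Y_l)/t,1\}$, whose mean $a$ is at least $z$. The Laplace functional of $\Pi$ gives $Ee^{-\Xi}\le\exp(-(1-e^{-1})a)$, so $\mathrm P(\Xi<a/2)\le e^{-a/8}$. If $\Xi\ge a/2$, then $\int_{A^c}\psi\,d\Lambda\le ta\le2t\Xi\le2T$. This proves (5.2).

*Step 2: symmetrization.* Let $\Pi'$ be an independent copy of $\Pi$. Denote the points of $\Pi+\Pi'$ by $\tilde Y_l$, with signs $\chi_l=1$ for points of $\Pi$ and $\chi_l=-1$ for points of $\Pi'$. By the marking theorem, we may take the signs to be independent and symmetric given the points. Put

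$$Q=\sum_{l\ne l'}\chi_l\chi_{l'}w(\tilde Y_l,\tilde Y_{l'}),\qquad T'=\sum_{l\ne l'}w^2(\tilde Y_l,\tilde Y_{l'}).$$

Given the points, $Q$ has second moment $2T'$. Also $ET'=4\|w\|_2^2$. Hence (5.1), with $d=2$ and $2z$ in place of $z$, yields

$$E\bigl(|Q|-2ez\sqrt{2T'}\bigr)_+\le4\sqrt2\,ze^{-2z}\|w\|_2.$$

The event $G=\{\Pi'(A)=0\}$ is independent of $\Pi$ and has probability at least $e^{-z}$. Given $G$, the process $\Pi'$ is Poisson with intensity measure $\mathbf 1_{A^c}\Lambda$. Let $\bar Q=E(Q\mid\Pi,G)$ and $\bar T=E(T'\mid\Pi,G)$. The function $(q,s)\mapsto(|q|-c\sqrt s)_+$ is convex for $c>0$. Conditioning on $G$ and applying Jensen's inequality therefore gives

$$E\bigl(|\bar Q|-2ez\sqrt{2\bar T}\bigr)_+\le4\sqrt2\,ze^{-z}\|w\|_2. \tag{5.3}$$

By the Mecke formula,

$$\bar Q=\sum_{l\ne l'}w(Y_l,Y_{l'})-2\sum_l\int_{A^c}w(Y_l,y)\,\Lambda(dy)+\iint_{A^c\times A^c}w\,d\Lambda\,d\Lambda.$$

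In the same way, $\bar T\le2T+\int_{A^c}\psi\,d\Lambda$. Thus $\bar T\le4T$ on $\Omega$.

*Step 3: the contribution of $A$.* Let $\phi(y)=\int_Aw(y,y')\,\Lambda(dy')$ and $H=\int\phi\,d(\Pi-\Lambda)$. Comparing the formulas for $I(w)$ and $\bar Q$ gives

$$I(w)=\bar Q-2H-\iint_{A\times A}w\,d\Lambda\,d\Lambda. \tag{5.4}$$

Since $\Lambda(A)\le z$, the last integral is at most $z\|w\|_{\rm op}$ in absolute value. For the same reason, $\phi^2\le z\psi$ and $\int\phi^2d\Lambda\le z\|w\|_{\rm op}^2$.

Apply (5.1) with $d=1$ to $\sum_l\chi_l\phi(\tilde Y_l)$, and then Jensen's inequality given $\Pi$ alone. The conditional mean of this sum is $H$, and that of $\sum_l\phi^2(\tilde Y_l)$ is at most $z(T+\|w\|_{\rm op}^2)$. Therefore

$$E\bigl(|H|-ez(\sqrt T+\|w\|_{\rm op})\bigr)_+\le\sqrt z\,e^{-z}\Bigl(2\int\phi^2d\Lambda\Bigr)^{1/2}\le\sqrt2\,ze^{-z}\|w\|_2. \tag{5.5}$$

On $\Omega$, combine (5.3)–(5.5), noting that $4\sqrt2e+2e<21$ and $2e+1<21$. On $\Omega^c$, use (5.2) and the Cauchy–Schwarz inequality. The expectation in the lemma is then at most

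$$\bigl(6\sqrt2\,ze^{-z}+\sqrt2\,e^{-z/16}\bigr)\|w\|_2\le5e^{-z/16}\|w\|_2,$$

because $ze^{-15z/16}<0.4$. □

From now on, $d\Lambda=ng\,d\mu_Y$. Write

$$X_i=Z_i/\sigma_i=\mu_i+\xi_i,\qquad h_{ji}=\lambda_iF_{ji},\qquad t_j^2=n^{-2}\sum_iF_{ji}^2\lambda_i^{-\gamma}\Gamma_i.$$

**Lemma 5.2.** *Under Assumption 1, for any design and any regularizing filter:*

(1) *$E(\sum_ia_i\xi_i)^2\le Mn^{-1}\sum_ia_i^2\lambda_i^{-1-\gamma}$ for all finite sequences $(a_i)$;*

(2) *$\sqrt{T(w_j)}+\|w_j\|_{\rm op}\le MC_R(\hat s_j+\Delta_j)$, $\ \|w_j\|_2^2\le Mt_j^2$ and $E\hat s_j^2\le(M+1)t_j^2$;*

(3) *$t_j^2\le\Delta_jW_j/n$ and $W_j/n\le C_R^2\Delta_j\sum_{i\le m_j}\lambda_i^\gamma\Gamma_i\le C_R^2Mm_j\Delta_j$.*

*Proof.* The variance in (1) equals $n^{-1}\int(\sum_ia_i\sigma_i^{-1}u_i)^2g\,d\mu_Y$, so (1) is a restatement of Assumption 1. The same assumption gives

$$\int w_j^2(y,y')\,\Lambda(dy')\le\frac M{n^3}\sum_iF_{ji}^2\lambda_i^{-\gamma}u_i^2(y).$$

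Summing over the points gives $T(w_j)\le M\hat s_j^2$, and integrating gives $\|w_j\|_2^2\le Mt_j^2$. By the Mecke formula, $E\hat s_j^2=\|w_j\|_2^2+t_j^2$.

The map $\Phi a=\sum_{i\le m_j}a_i\sigma_i^\gamma u_i$ from $\mathbb R^{m_j}$ to $L^2(\Lambda)$ satisfies $\|\Phi\|^2\le nM$. The operator with kernel $w_j$ is $n^{-2}\Phi\,{\rm diag}(F_{ji}\lambda_i^{-\gamma})\,\Phi^*$, so its norm is at most $MC_R\Delta_j$. This proves (2).

Part (3) follows term by term from $|h_{ji}|\le C_R$, from $\lambda_i^\gamma\Gamma_i\le M$, and from $\lambda_i^{-1-\gamma}\le n\Delta_j$ for $i\le m_j$. □

The next lemma is the oracle inequality for a general design. Put

$$\Theta_k=\sup_{j_0>k}\ \sum_{j\ge j_0}\frac{\eta_j}{\eta_{j_0}x_j}.$$

**Lemma 5.3.** *Under Assumption 1, there is $C_1=C_1(M,C_R)\ge1$ such that, for any design, any regularizing filter, all $k\le J$ and all $\epsilon\in(0,1]$,*

$$E\|\hat f-f\|^2\le(1+\epsilon)R_k+C_1\Bigl\{x_k(t_k+\Delta_k)+\frac{k\Delta_k}\epsilon+\Theta_k\bar B_k^2+\sum_{j\le J}t_je^{-x_j/C_1}\Bigr\}.$$

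*Proof.* Let $U_j=\sum_i(r_{ji}^2-1)X_i^2+2\hat d_j+p_j$. The inequality in (2.2) says that $U_j\le U_k$, so $\hat\jmath$ is the first minimizer of $U_1,\dots,U_J$.

Put $L_j=\|\hat f^{(j)}-f\|^2$, $S_j=\sum_ih_{ji}\mu_i\xi_i$ and $I_j=I(w_j)$. Substituting $w_j$ into the definition of $I$ gives

$$I_j=\sum_ih_{ji}X_i^2-\hat d_j-2\sum_ih_{ji}X_i\mu_i+\sum_ih_{ji}\mu_i^2=\sum_ih_{ji}\xi_i^2-\hat d_j.$$

We also have $L_j=\sum_i(h_{ji}^2X_i^2-2h_{ji}X_i\mu_i)+\|f\|^2$ and $r_{ji}^2-1=h_{ji}^2-2h_{ji}$. It follows that

$$L_j=U_j+\|f\|^2-p_j+2I_j+2S_j.$$

Since $U_{\hat\jmath}\le U_k$,

$$L_{\hat\jmath}\le\bigl[L_k+p_k-2I_k\bigr]+\bigl[2I_{\hat\jmath}-\tfrac12p_{\hat\jmath}\bigr]+\bigl[2(S_{\hat\jmath}-S_k)-\tfrac12p_{\hat\jmath}\bigr]. \tag{5.6}$$

*First bracket.* By Lemma 5.2(2), its mean is at most $R_k+x_k(\sqrt{M+1}\,t_k+\Delta_k)$.

*Second bracket.* Apply Lemma 5.1 to $w_j$ with $z=x_j/(84MC_R)$. By Lemma 5.2(2), the threshold there is at most $p_j/4$. The mean of the bracket is therefore at most

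$$\sum_{j\le J}E\bigl(2I_j-\tfrac12p_j\bigr)_+\le10\sqrt M\sum_{j\le J}t_j\exp\Bigl(-\frac{x_j}{1344MC_R}\Bigr).$$

*Third bracket, $\hat\jmath>k$.* For $j>k$ we have $S_j-S_k=\sum_{i\le m_j}(r_{ki}-r_{ji})\mu_i\xi_i$. As $\eta_j/\lambda_i\le1$ in this sum, Lemma 5.2(1) gives

$$E(S_j-S_k)^2\le4M\Delta_j\sum_{i\le m_j}\bar r_{ki}^2\mu_i^2\,\frac{\eta_j}{\lambda_i}.$$

Use $p_j\ge x_j\Delta_j$ and the inequality $(2y-c)_+\le y^2/c$ for $c>0$. Then

$$\sum_{k<j\le J}E\bigl(2(S_j-S_k)-\tfrac12p_j\bigr)_+\le8M\sum_i\bar r_{ki}^2\mu_i^2\sum_{j>k:\ \eta_j\le\lambda_i}\frac{\eta_j}{\lambda_ix_j}\le8M\Theta_k\bar B_k^2.$$

*Third bracket, $\hat\jmath\le k$.* The bracket is nonpositive if $\hat\jmath=k$. For $j<k$ define, with $0/0=0$,

$$\zeta_j=\frac{S_j-S_k}{B_j+B_k},\qquad\zeta_j'=\frac1{B_j}\sum_ir_{ji}\mu_ih_{ji}\xi_i,\qquad\zeta=\Bigl(\sum_{j<k}(\zeta_j^2+\zeta_j'^2)\Bigr)^{1/2}.$$

Only indices $i\le m_k$ occur here. By Lemma 5.2(1), $E\zeta_j^2\le M\Delta_k$ and $E\zeta_j'^2\le MC_R^2\Delta_k$, so $E\zeta^2\le2MC_R^2k\Delta_k$.

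If $B_j>0$, the inner product of $f-\hat f^{(j)}$ with the unit vector $B_j^{-1}\sum_ir_{ji}\mu_iv_i$ equals $B_j-\zeta_j'$. Hence $B_j\le\sqrt{L_j}+\zeta$ for all $j<k$. On $\{\hat\jmath<k\}$ we obtain

$$2(S_{\hat\jmath}-S_k)\le2\zeta\bigl(\sqrt{L_{\hat\jmath}}+\zeta+B_k\bigr)\le\frac\epsilon3\bigl(L_{\hat\jmath}+B_k^2\bigr)+\Bigl(2+\frac6\epsilon\Bigr)\zeta^2.$$

Now take expectations in (5.6). Since $EL_{\hat\jmath}\le\sum_{j\le J}R_j<\infty$, the term $\frac\epsilon3EL_{\hat\jmath}$ can be moved to the left. The claim follows from $B_k^2\le R_k$ and $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. □

**Proof of Theorem 2.2.** For the standard design,

$$\sum_{j\ge j_0}\frac{\eta_j}{\eta_{j_0}x_j}\le\frac1{j_0}\Bigl(1+\int_{j_0}^\infty e^{\sqrt{j_0}-\sqrt s}\,ds\Bigr)=\frac{3+2\sqrt{j_0}}{j_0},$$

so $\Theta_k\le5/\sqrt k$.

By Lemma 5.2(3), $t_j\le C_R\sqrt{Mm_j}\,\Delta_j$. The function $m\mapsto\sqrt m\exp(-\log^2(1+m)/C_1)$ is bounded, and therefore

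$$\sum_jt_je^{-x_j/C_1}\le\frac Cn\sum_{j\ge1}\bigl(je^{\sqrt j}\bigr)^{1+\gamma}e^{-j/C_1}\le\frac{C'}n\le C'\Delta_k,$$

with constants depending only on $M$, $C_R$ and $\gamma$. Again by Lemma 5.2(3),

$$C_1x_kt_k\le C_1x_k\sqrt{\Delta_kR_k}\le\frac\epsilon2R_k+\frac{C_1^2}{2\epsilon}x_k^2\Delta_k.$$

Since $1\le k\le x_k$, Lemma 5.3 with $\epsilon/2$ in place of $\epsilon$ gives (2.3).

For fixed $k$ and $n\to\infty$, (2.3) yields $\limsup_nE\|\hat f-f\|^2\le(2+C)\bar B_k^2$. For each $i$ we have $\bar r_{ki}\le1+C_R$ and $\bar r_{ki}\to0$ as $k\to\infty$. By dominated convergence $\bar B_k\to0$, which proves consistency. □

If $\sigma_i=\mathcal O(i^{-b})$, the standard design has $\log(1+m_k)=\mathcal O(\sqrt k)$ and $x_k=\mathcal O(k)$. As $k=\log^2(1/\alpha_k)$, it follows that

$$nx_k^2\Delta_k=\mathcal O\bigl(k^{3+\gamma}\alpha_k^{-1-\gamma}\bigr)=o\bigl(\alpha_k^{-1-\gamma-\delta}\bigr)\quad\text{as }k\to\infty,\text{ for every }\delta>0. \tag{5.7}$$

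Also, in any design with $\eta_j\le\alpha_j$, qualification gives $\lambda_i^{\nu/2}|r_{ji}|\le\max\{C_\nu,1\}\,\alpha_j^{\nu/2}$ for large $j$. Hence, for large $k$,

$$B_k^2\le\bar B_k^2\le\max\{C_\nu^2,1\}\,\rho^2\alpha_k^\nu\qquad\text{on }\mathcal F_{\nu,\rho}. \tag{5.8}$$

**Proof of Corollary 2.3.** By $\theta$-boundedness and $2b\theta>1$,

$$W_k\le MC_R^2\sum_{\lambda_i\ge\alpha_k}\lambda_i^{-1}+MC\alpha_k^{-1-\theta}\sum_{\lambda_i<\alpha_k}\lambda_i^\theta=\mathcal O\bigl(\alpha_k^{-1-1/(2b)}\bigr).$$

Insert this in (2.3), together with (5.8) and with (5.7) for $\delta=1/(2b)-\gamma$. For large $k\le J$, the risk is $\mathcal O(\alpha_k^\nu+n^{-1}\alpha_k^{-1-1/(2b)})$, uniformly over the class.

Take the first $k$ with $\alpha_k\le n^{-1/(\nu+1+1/(2b))}$. Then $k\le J$, and $\alpha_k$ is within a factor $e$ of this bound. Both terms are then of the order (1.4). □

**Proof of Corollary 2.4.** Write $E\|\hat f_\alpha-f\|^2=B^2(\alpha)+W(\alpha)/n$, and let $R_n^*$ be the infimum over $\alpha$. By monotonicity, $B$ is nondecreasing and $W$ is nonincreasing. Boundedness of the filter gives

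$$1-\lambda F_\alpha(\lambda)\ge1-C_F\lambda/\alpha. \tag{5.9}$$

Since $f$ has an infinite expansion, (5.9) shows that $B(\alpha)>0$ for all $\alpha$. With the lower bound on $W$, this gives $R_n^*>0$. Also $R_n^*\to0$, because $W$ is finite and $B(\alpha)\to0$ as $\alpha\to0$.

Choose $a_n$ with $B^2(a_n)+W(a_n)/n\le(1+1/n)R_n^*$. Then $a_n\to0$. Moreover $na_n\to\infty$, since $W(a_n)\ge1/a_n$ eventually. For large $n$, define $k$ by $\alpha_k\le a_n<\alpha_{k-1}$. Then $k\le J$ and $k\to\infty$.

If $\lambda_i\ge\eta_k$, then $0\le r_{ki}\le1-\lambda_iF_{a_n}(\lambda_i)$. If $\lambda_i<\eta_k$, then $r_{ki}=1$, while $1-\lambda_iF_{a_n}(\lambda_i)\ge1-C_F/k$ by (5.9). Therefore

$$\bar B_k=B_k\le(1+o(1))B(a_n).$$

Assumption 2 gives $W_k\le(1+o(1))W(\alpha_{k-1})\le(1+o(1))W(a_n)$. Together with (5.7), it also gives $x_k^2\Delta_k=o(W(a_n)/n)$. Thus (2.3) bounds the risk by $(1+\epsilon+o(1))R_n^*$ for every fixed $\epsilon\in(0,1]$. □

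**Proof of Theorem 2.5.** (1) Take $\kappa_0=(2+\gamma)C_1$. On $\mathcal T(\nu,\rho,M)$, Assumption 1 holds with constant $M$, and Lemma 5.2(3) gives $W_j/n\le C_R^2M\Delta_j$ and $t_j\le C_R\sqrt M\Delta_j$. For the present design $\Theta_k\le2$, and

$$\sum_jt_je^{-x_j/C_1}\le\frac{C_R\sqrt M}n\sum_{j\ge1}e^{-j}.$$

Since $J\le1+\log n$, Lemma 5.3 and (5.8) bound the risk by

$$\mathcal O\bigl(\alpha_k^\nu+\kappa_n(\log n)\,n^{-1}\alpha_k^{-1-\gamma}\bigr)$$

for large $k\le J$. The first $k$ with $\alpha_k\le(\kappa_n\log n/n)^{1/(\nu+\gamma+1)}$ is admissible for large $n$ and gives the claim.

(2) We use a two-point constrained risk argument of the kind found in Brown and Low (1996) and, for Gaussian inverse problems, Tsybakov (2000).

Set $\sigma_1=1$ and, for $i\ge2$,

$$\sigma_i^{2(\nu+\gamma+1)}=\frac{\log n_i}{i^3n_i},\qquad G_i=i^{-2}\sigma_i^{-2\gamma}.$$

Let the integers $n_i$ increase so fast that $(\sigma_i)$ decreases and

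$$G_i\ge1,\qquad\sigma_i^{1+\nu-\gamma}\le2^{-i/2},\qquad\log n_i\ge i^3,\qquad\omega_{n_i}\ge i^4.$$

In $\mathcal Y=[0,1]$ with Lebesgue measure, take disjoint intervals $A_i$, $i\ge2$, of lengths $|A_i|=2^{-i}G_i^{-3}$. Let $g_0=G_i$ on $A_i$ and $g_0=1$ elsewhere. Then $1\le\|g_0\|^2\le\int g_0^3\le3/2$.

Put $u_1=g_0/\|g_0\|$. For $i\ge2$, let $u_i$ equal $|A_i|^{-1/2}$ on one half of $A_i$, $-|A_i|^{-1/2}$ on the other half, and zero elsewhere. These functions are orthonormal. With the standard basis $(v_i)$ of $\ell^2$, the relations $\mathcal Kv_i=\sigma_iu_i$ define a compact injective operator.

Let $f_0=\|g_0\|v_1$ and, for $i\ge2$, $f_i=f_0+\sigma_i^\nu v_i$. Their images are $g_0$ and $g_i=g_0+\sigma_i^{1+\nu}u_i$. The function $g_i$ is positive, because on $A_i$

$$|\sigma_i^{1+\nu}u_i|=G_i\,2^{i/2}\sigma_i^{1+\nu-\gamma}/i\le G_i/2.$$

Every $u_{i'}^2$ is constant on $A_i$, and $\int u_i=0$. Hence the sum in (1.3) is the same for $g_i$ as for $g_0$, and is at most $3/2+\sum_{i'\ge2}i'^{-2}<3$. It follows that $f_i\in\mathcal T(\nu,2,3)$, and that $f_0\in\mathcal T(\nu',2,3)$ for all $\nu'>0$.

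Take $n=n_i$. The likelihood ratio of $f_i$ to $f_0$ is $\prod_l(g_i/g_0)(Y_l)$, and its second moment under $f_0$ equals

$$\exp\Bigl(n_i\int\frac{(g_i-g_0)^2}{g_0}\Bigr)=\exp\bigl(n_i\sigma_i^{2+2\nu}/G_i\bigr)=n_i^{1/i}.$$

Put $s=\nu/(\nu+\gamma+1)$. Then $\|f_i-f_0\|^2=\sigma_i^{2\nu}\ge n_i^{-s}$, and $a>s$. By the Cauchy–Schwarz inequality,

$$E_{f_i}\|\tilde f_{n_i}-f_0\|=\mathcal O\bigl(n_i^{(1/i-a)/2}\bigr)=o(\sigma_i^\nu).$$

The triangle inequality and Jensen's inequality now give $E_{f_i}\|\tilde f_{n_i}-f_i\|^2\ge(1-o(1))\sigma_i^{2\nu}$. Finally,

$$\Bigl(\frac{n_i\omega_{n_i}}{\log n_i}\Bigr)^s\sigma_i^{2\nu}=\Bigl(\frac{\omega_{n_i}}{i^3}\Bigr)^s\ge i^s\to\infty.\qquad\square$$

**Proof of Lemma 3.1.** The counting function $N(\alpha)=\#\{i:\lambda_i\ge\alpha\}$ is asymptotic to a positive multiple of $\alpha^{-1/(2b)}$. For each filter in the lemma, $W(\alpha)$ is finite: either the sum has finitely many terms, or the filter is bounded and $\sum_i\lambda_i<\infty$.

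For small $\alpha$, each of these filters has $\lambda F_\alpha(\lambda)$ bounded below by a positive constant on $\lambda\ge\alpha$. Hence $W(\alpha)\ge c\,\alpha^{-1-1/(2b)}$ with $c>0$. This gives the growth condition for any positive $\delta<1/(2b)-\gamma$.

For the last condition, note that $\alpha_j/\alpha_{j-1}\to1$. For truncated SVD,

$$W_j-W(\alpha_{j-1})\le\frac{N(\alpha_j)-N(\alpha_{j-1})}{\alpha_j}\,\sup_i\Gamma_i=o\bigl(\alpha_j^{-1-1/(2b)}\bigr),$$

which suffices.

For the Tikhonov and Landweber filters, $\lambda F_\alpha(\lambda)$ is a concave function of $1/\alpha$ and of $\lfloor1/\alpha\rfloor$, respectively, and vanishes when that argument is zero. Thus $F_{\alpha_j}\le(1+o(1))F_{\alpha_{j-1}}$ uniformly in $\lambda$, and $W_j\le(1+o(1))W(\alpha_{j-1})$. The same bound holds after truncation by $A\alpha^2$, since $\eta_j\ge A\alpha_{j-1}^2$ for large $j$. □
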